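# Learning Topic Models with Arbitrary Generic Weights: A Sharp Computational Threshold at √k Topics per Word

Claude

*Autonomous unpublished manuscript*

## Abstract

Anandkumar, Hsu, Javanmard and Kakade showed that a topic-word matrix is identifiable from second-order moments when its support expands and its nonzero entries are generic. Their efficient algorithm needs further assumptions on those entries. We determine when such assumptions can be removed, for a random support with $k$ topics, a polynomial number $n\ge k^4$ of words, and density $\theta$. The weights are chosen by an adversary who has seen the support and is bound only by genericity. If $1/k\le\theta\le k^{-1/2-\varepsilon}$, a deterministic polynomial-time algorithm recovers every topic exactly, under arbitrary non-degenerate topic correlations. If $k^{-1/2+\varepsilon}\le\theta\le 1/2$, the model is still identifiable, but no polynomial-time algorithm learns it unless the randomized exponential time hypothesis fails. The same threshold holds for complete dictionary learning with worst-case generic coefficients.

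## 1 Introduction

Many latent variable models relate hidden variables $h\in\mathbb R^k$ to observed variables through a sparse matrix $A\in\mathbb R^{n\times k}$. Topic models and layered linear Bayesian networks are two examples. When the hidden variables are arbitrarily correlated, the second moment $A\,\mathbb E[hh^\top]A^\top$ reveals the column space of $A$. Learning then means finding a sparse basis of a given subspace.

Anandkumar, Hsu, Javanmard and Kakade [1] proved that this basis is unique under two conditions. The support of $A$ must expand, and the nonzero entries must avoid certain exact cancellations. No distribution is assumed for the entries, which may differ greatly in size and may make $A$ nearly singular.

Their polynomial-time guarantee is narrower. It requires a gap between the two largest entries of each row, a row in which each topic dominates, and two families of $\ell_1$ inequalities on the weights. This leaves a basic question: *when do expansion and genericity alone make learning tractable?*

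### 1.1 Summary of contributions

We answer this question for random bipartite graphs, one of the motivating examples of [1]. Let $\mathcal H(n,k,\theta)$ contain each word-topic edge independently with probability $\theta$, so a word belongs to about $\theta k$ topics. Let $k^4\le n\le k^C$. With high probability the model is identifiable for every generic choice of weights whenever $1/k\le\theta\le1/2$. Its computational complexity changes at $\theta=k^{-1/2}$.

**Below the threshold.** For $\theta\le k^{-1/2-\varepsilon}$, almost every graph has the following property: for *all* generic weights on it, our algorithm recovers all columns of $A$ exactly in polynomial time (Theorem 3.1). We assume nothing about signs, magnitudes or conditioning. The graph enters only through a deterministic expansion condition.

**Above the threshold.** For $\theta\ge k^{-1/2+\varepsilon}$, no polynomial-time algorithm has this guarantee on even half of the graphs, assuming the randomized exponential time hypothesis (Theorem 4.1). The hard instances are nonnegative topic models satisfying every identifiability condition of [1].

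**Single-view and hierarchical models.** The algorithm extends to these models (Corollary 5.1).

As in the theorems of [1], the moments are exact. We prove no finite-sample bound. The requirement $n\ge k^4$ and the exponent $O(C/\varepsilon)$ in the running time are not optimized.

### 1.2 Our techniques

**Reweighting the words.** We find columns one at a time. The main obstacle is that a nearly cancelling combination of known columns can imitate a missing column. We remove all such imitations by rescaling the rows. The scaling is an approximate stationary point of a nonconvex potential, which has one log-determinant term for the known parents of each word. Genericity bounds this potential from below.

**From a guess to an exact column.** After reweighting, the missing columns are nearly orthogonal on average. One of them is approximated by a coordinatewise median of a constant number of columns of a projection matrix. A sequence of semidefinite programs makes the approximation exact.

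**Hiding a column.** For the lower bound we encode a clique as a very sparse vector in a subspace whose other vectors are much denser. The gap is nearly linear in the dimension. We then place that subspace inside the column space of a generic matrix with random support. The placement needs the dimension to be below $\theta k$, while hardness needs it to exceed $1/\theta$. These requirements meet at $\theta=k^{-1/2}$.

### 1.3 Related work

**Topic models and dictionary learning.** Arora, Ge and Moitra [3] allow arbitrary correlations but need anchor words. Spielman, Wang and Wright [24] recover a sparse basis for $\theta=O(k^{-1/2})$ when the weights are independent and symmetric; see also [8]. Sun, Qu and Wright [25] reach constant $\theta$ for Gaussian weights. Awasthi and Vijayaraghavan [5] allow semirandom supports while keeping random values. Cohen and Gillis [11] give deterministic uniqueness conditions, with recovery by exhaustive search. Our results show that randomness of the weights is unnecessary below $k^{-1/2}$. Above it, some assumption beyond genericity is necessary.

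**Scaling and robust estimation.** With no known columns, our reweighting is an approximate Forster transform [16]. That transform was used for subspace recovery in [20] and for regression with Massart noise in [14]. Step 1 of Section A.3 adapts the rank bounds for design matrices [6, 15]. Intersecting the neighborhoods of a few samples comes from [2, 4]. Constraining outlier weights by a spectral inequality is standard in robust statistics [13].

**Hardness.** Matrix sparsification and dictionary learning are NP-hard in general [17, 26], but those reductions do not provide our promises. Bhattiprolu, Guruswami, Lee and Ren [7] prove hardness of approximating the sparsest vector in a subspace of $\mathbb R^N$, with factors up to $N^{c/\log\log N}$. We need a nearly linear gap together with uniqueness. Our construction uses the expanders of Guruswami, Umans and Vadhan [19], in the linear form noted by Cheraghchi [10]. Using such graphs to obtain nearly linear gaps goes back to Umans [27]. The consistency argument is in the spirit of direct sum testing [12].

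## 2 Model and sufficient conditions

**Notation.** The support of column $j$ of $A$ is $N_j$, and $N(S)=\bigcup_{j\in S}N_j$. The support of row $i$ is $\mathrm{PA}_i$. The columns indexed by $J$ form $A_J$. We write $X[T]$ for a principal submatrix and $\mathbb R^T$ for the vectors supported in $T$. Unmarked norms are Euclidean or spectral.

### 2.1 Topic models

A document has a topic mixture $h$. Its words $x_1,x_2,\dots$ are conditionally independent, with $\mathbb E[x_t\mid h]=Ah$. Hence
$$\mathrm{Pairs}:=\mathbb E[x_1x_2^\top]=A\,\mathbb E[hh^\top]A^\top .$$
The input is a rational matrix Pairs, and running time is measured in its bit length. The goal is to recover the columns of $A$ up to order and scale. The next three conditions are those of [1].

**Condition 1 (Non-degeneracy).** $A$ has full column rank and $\mathbb E[hh^\top]$ is nonsingular.

Thus $V:=\operatorname{Col}(A)=\operatorname{Col}(\mathrm{Pairs})$ is known. Our algorithm uses only $V$. It therefore also solves complete dictionary learning, where one observes $DA^\top$ for an unknown invertible $D$.

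**Condition 2 (Graph expansion).** $|N(S)|\ge|S|+\max_j|N_j|$ whenever $|S|\ge2$.

**Condition 3 (Parameter genericity).** If $z\neq0$ has support $S$, then $Az$ has fewer than $|S|$ zeros inside $N(S)$.

Under these conditions the columns of $A$ are the sparsest vectors in $V$ [1]. Condition 3 holds for almost all weights on any fixed support. It permits weights arbitrarily close to degenerate ones.

### 2.2 A stronger expansion condition

Fix $\varepsilon\in(0,1/4]$ and $C\ge4$. Throughout, $k$ is sufficiently large in terms of $\varepsilon$ and $C$, and $k^4\le n\le k^C$. Put
$$\bar\theta=k^{-1/2-\varepsilon},\qquad \kappa=\bar\theta^2k=k^{-2\varepsilon},\qquad \ell=10\ln n .$$
Given $J\subseteq[k]$, a positive definite matrix $Y$ on $\mathbb R^J$ and $z\in\mathbb R^J$, define
$$f_i(z)=z_S^\top Y[S]^{-1}z_S=\max_{0\ne a\in\mathbb R^S}\frac{\langle a,z\rangle^2}{a^\top Ya},\qquad S=\mathrm{PA}_i\cap J. \tag{1}$$
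Set $f_i=0$ if $S$ is empty. Note that $0\le f_i(z)\le z^\top Y^{-1}z$.

**Condition 4 (Strong expansion).**

(a) $|N(S)|\ge n|S|/(2k)$ for all $S$, and $|N(S)\setminus N_j|\ge n|S|/(2k)$ for $j\notin S$.

(b) $|N_j|\le2\bar\theta n$, $\ |\mathrm{PA}_i|\le2\bar\theta k$, and $|N_j\cap N_l|\le2\bar\theta^2n$ for $j\ne l$.

(c) For each $p\in[0,1]^k$ with $\sum_l p_l\le1/\bar\theta$, at most $k$ words $i$ have $\sum_{l\in\mathrm{PA}_i}p_l>\ell$.

(d) For all $J,Y,z$ as above and all $j\notin J$,
$$\sum_{i\in N_j}f_i(z)\le2\bar\theta\sum_{i=1}^nf_i(z)+k^{5/2}z^\top Y^{-1}z .$$

This condition concerns the graph alone. Part (d) says that the words of a topic are a fair sample of the vocabulary, as seen from the other topics.

**Lemma 2.1.** *Let $1/k\le\theta\le1/2$. With probability at least $1-e^{-k^{1/5}}$, the graph $\mathcal H(n,k,\theta)$ satisfies Condition 2, and also Condition 4 if $\theta\le\bar\theta$.*

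The proof is in Appendix C.

## 3 Learning result and algorithm

**Theorem 3.1 (Learning with arbitrary generic weights).** *Under Conditions 1, 3 and 4, the deterministic algorithm* ExpanderLearn *returns all columns of $A$, up to order and scale, in polynomial time. In particular, if $1/k\le\theta\le k^{-1/2-\varepsilon}$, then with probability $1-o(1)$ over $\mathcal H(n,k,\theta)$ it succeeds on every model with that support satisfying Conditions 1 and 3.*

The algorithm maintains the set $J$ of columns found so far. Let $U$ be a fixed rational basis matrix of $V$. For positive definite $Y$ on $\mathbb R^J$ and $Y'$ on $\mathbb R^k$, put
$$\sigma_i=1+(A_JYA_J^\top)_{ii}+(UY'U^\top)_{ii},$$
$$m(z)=\frac1{24}\Big(\frac1{\bar\theta k}\sum_if_i(z)+\frac nk\,z^\top Y^{-1}z\Big),\qquad m'(z)=\frac n{24k}\,z^\top Y'^{-1}z .$$
These quantities are computable from $V$ and the known columns.

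> **Reweight.**
> 1. Start with $Y=I$ and $Y'=I$.
> 2. If some $z$ has $\sum_i(A_Jz)_i^2/\sigma_i<m(z)/4$, scale it so that $z^\top Y^{-1}z\in[0.6,0.9]$. Round its entries to multiples of $n^{-3}$ and add $zz^\top$ to $Y$.
> 3. Do the same with $(U,m',Y')$ in place of $(A_J,m,Y)$.
> 4. Repeat steps 2 and 3 until neither applies. Then divide row $i$ by a power of two within a factor $\sqrt2$ of $\sqrt{\sigma_i}$.

Set $\tau=400k/n$, $\delta=\kappa^{1/16}$ and $\beta=\delta/\sqrt{\bar\theta n}$. Choose a constant $s=O(C/\varepsilon)$ with $2^{2s+1}(3\delta)^{s+1}\le1/(4n)$. The thresholds below may be rounded up to nearby rationals.

> **ExpanderLearn.** Start with $J=\emptyset$. While $|J|<k$:
> 1. Rescale the rows by Reweight. In these coordinates, let $Q$ project orthogonally onto $V\cap\operatorname{Col}(A_J)^\perp$.
> 2. Enumerate all lists of $2s+1$ vectors $\pm(1.01)^aQe_i$, with $i\in[n]$, $a$ an integer and $1\le(1.01)^a\le2n$. For each list, take the coordinatewise median, zero its entries of magnitude below $2\beta$, and clip it to $[-\sqrt\tau,\sqrt\tau]^n$. Call the result a *guess*.
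> 3. Apply the procedure of Proposition 3.4 to each guess. Suppose it returns a nonzero $v\in V$ with support $T$. Accept $v$ if $\dim(V\cap\mathbb R^{T\cup\{i\}})=1$ for every $i$.
> 4. Undo the scaling and record the accepted vectors that are new up to scale.

The analysis has three parts. All vectors in the next two statements are in the rescaled coordinates.

**Proposition 3.2.** Reweight *stops in polynomial time. Afterwards:*

*(i) $v_i^2\le\tau\|v\|^2$ for all $v\in V$ and all $i$;*

*(ii) $\|v_{N_j}\|^2\le O(\kappa)\|v\|^2$ for all $v\in\operatorname{Col}(A_J)$ and all $j\notin J$.*

**Proposition 3.3.** *There are $j\notin J$ and a guess $g$, not orthogonal to column $j$, such that $\|u_{N_j}\|\le\|u\|/5$ for every $u\in V\cap g^\perp$.*

**Proposition 3.4.** *There is a polynomial-time procedure which, given a rational subspace $V$ and a rational vector $g$, has the following property. Suppose $a\in V$ has $\langle g,a\rangle=1$ and support $T$, and $\|u_T\|\le\|u\|/5$ on $V\cap g^\perp$. Then the procedure returns $a$.*

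These propositions and Theorem 3.1 are proved in Appendix A.

## 4 Hardness above the threshold

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $m$ variables in time $O(2^{cm})$. We use a standard consequence [9, 21]. There is no single exponent $c'$ such that, for every fixed $F$, an $F$-clique in an $F$-partite graph with parts of size $v$ can be detected in randomized time $O(v^{c'})$.

**Theorem 4.1 (Hardness).** *Let $n(k)$ and rational $\theta(k)$ be computable in time polynomial in $k$, with $k^4\le n\le k^C$ and $k^{-1/2+\varepsilon}\le\theta\le1/2$. Under rETH, no randomized polynomial-time algorithm has the following guarantee for all large $k$:*

*With probability at least $1/2$ over $\mathcal H(n,k,\theta)$, for every topic model with that support satisfying Conditions 1–3, it recovers the columns of $A$ from* Pairs *with probability at least $2/3$.*

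*This holds even when $A$ is column-stochastic and $h$ lies in the simplex.*

The proof starts from the following construction.

**Proposition 4.2 (A unique sparse vector).** *Fix integers $b\ge2$ and $F\ge3$. Consider an $F$-partite graph with parts of large size $v$ and at most one $F$-clique. One can compute a power of two $M\in[v,2^Fv]$, an integer $w=O(M)$, and a rational subspace $W\subseteq\mathbb R^N$ with $N\le M^{b+4}$, such that:*

*(i) if there is no clique, every nonzero vector of $W$ has $\Omega(M^b)$ nonzero entries;*

*(ii) if there is a clique, $W$ contains a $0/1$ vector $e$ with exactly $w$ ones, and every vector of $W\setminus\mathbb Re$ has $\Omega(M^b)$ nonzero entries.*

*The expected running time is $M^{O(b)}$. Its exponent is independent of $F$; the other implied constants may depend on $b$ and $F$.*

Both results are proved in Appendix B.

## 5 Extension to single-view and hierarchical models

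In a single-view model one observes $\Sigma=A\,\mathbb E[hh^\top]A^\top+D$, with $D$ diagonal and unknown. In a hierarchical model, each level is a single-view model of the level above it.

**Corollary 5.1.** *Consider a hierarchical linear model with positive noise variances. Suppose the graph between each pair of consecutive levels is random, with sizes and density in the range of Theorem 3.1. With probability $1-o(1)$ as the top width grows, the following holds for all weights satisfying Condition 3. Every coefficient matrix can be recovered from the observed covariance in polynomial time, up to relabeling and rescaling hidden nodes.*

*Proof.* Split the observed rows into three fixed, nearly equal parts. By a Chernoff bound, each column has at least $k$ nonzero entries in each part. Condition 3 then gives each part full column rank.

For a row $i$, choose $k$-sets $I,I'$, one from each of the other two parts, with $\Sigma_{I,I'}$ invertible. As in the decomposition of [1],
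$$(\Sigma-D)_{ii}=\Sigma_{i,I'}\Sigma_{I,I'}^{-1}\Sigma_{I,i}.$$
Theorem 3.1 now recovers $A$, and a left inverse of $A$ gives the covariance of the next level. Repeat.

Each level multiplies bit lengths by a polynomial in its width. Each width is at most the fourth root of the previous one, so the total growth is polynomial. The failure probabilities sum to $o(1)$. ∎

ExpanderLearn can also replace the $\ell_1$ step in the algorithm of [1] for latent Bayesian networks with skewed noise, since that step is used only to obtain $A$.

## References

1. A. Anandkumar, D. Hsu, A. Javanmard, S. Kakade. Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.
2. A. Agarwal, A. Anandkumar, P. Netrapalli. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.
3. S. Arora, R. Ge, A. Moitra. Learning topic models—going beyond SVD. FOCS, 2012.
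4. S. Arora, R. Ge, A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT, 2014.
5. P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. arXiv:1804.08603.
6. B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.
7. V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
8. J. Błasiok, J. Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. arXiv:1602.05719.
9. J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. JCSS, 2006.
10. M. Cheraghchi. *Applications of Derandomization Theory in Coding.* PhD thesis, EPFL, 2010.
11. J. Cohen, N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765.
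12. R. David, I. Dinur, E. Goldenberg, G. Kindler, I. Shinkar. Direct sum testing. SIAM J. Comput., 2017.
13. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
14. I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.
15. Z. Dvir, S. Saraf, A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. Forum Math. Sigma, 2014.
16. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
17. L.-A. Gottlieb, T. Neylon. Matrix sparsification and the sparse null space problem. APPROX, 2010.
18. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
19. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.
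20. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
21. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
22. R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
23. R. Rado. A theorem on independence relations. Quart. J. Math., 1942.
24. D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. arXiv:1206.5882.
25. J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere. arXiv:1504.06785.
26. A. Tillmann. On the computational intractability of exact and approximate dictionary learning. IEEE Signal Process. Lett., 2015.
27. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.

## Appendix A. Proof of Theorem 3.1

All asymptotic bounds in this appendix are uniform in $A$ and $J$.

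### A.1 Two consequences of genericity

**Lemma A.1.**

*(a) For $I\subseteq[n]$, let $S(I)$ be the union of the supports of all $z$ with $Az\in\mathbb R^I$. Then $|S(I)|\le3k|I|/n$.*

*(b) A nonzero $v\in V$ with support $T$ is a multiple of a column of $A$ if and only if $\dim(V\cap\mathbb R^{T\cup\{i\}})=1$ for every $i$.*

*Proof.* (a) These vectors $z$ form a subspace, so one of them has support $S=S(I)$. By Conditions 3 and 4(a),
$$|I|\ge|N(S)|-|S|\ge n|S|/(3k).$$

(b) Let $z\ne0$ have support $S\ne\{j\}$. Condition 4(a) gives $|N(S)\setminus N_j|\ge|S|+1$. By Condition 3, $Az$ has at least two nonzero entries outside $N_j$. So column $j$ passes the test.

Conversely, let $v=Az$ with $|S|\ge2$. Then $|N(S)\setminus T|\le|S|-1$. For a suitable $i$, requiring $Az'\in\mathbb R^{T\cup\{i\}}$ imposes at most $|S|-2$ equations on $z'\in\mathbb R^S$. So $v$ fails the test. ∎

By (b), column $j$ spans the rational space $V\cap\mathbb R^{N_j}$. We may therefore normalize the columns to be primitive integer vectors, of polynomial bit length. Below, "poly" means a polynomial in the input length.

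### A.2 Proof of Proposition 3.2

Define
$$\Phi=\sum_i\ln\sigma_i-\frac1{24}\Big(\frac1{\bar\theta k}\sum_i\ln\det Y[\mathrm{PA}_i\cap J]+\frac nk\ln\det Y+\frac nk\ln\det Y'\Big).$$
Initially $\Phi\le\mathrm{poly}$.

**Each update lowers $\Phi$ by at least one.** Consider step 2, and write $q(z)=\sum_i(A_Jz)_i^2/\sigma_i$. If the rational quadratic form $q-m/4$ takes a negative value, Gaussian elimination finds a vector where it does.

Both $q(z)$ and $m(z)$ are at most $n\,z^\top Y^{-1}z$, and $Y\succeq I$. Rounding therefore changes their values by $o(1)$. After rounding,
$$\tfrac12\le z^\top Y^{-1}z\le1,\qquad m(z)\ge n/(48k),\qquad q(z)\le m(z)/3 .$$
The update raises $\sum_i\ln\sigma_i$ by at most $q(z)$. It raises $\ln\det Y[\mathrm{PA}_i\cap J]$ by $\ln(1+f_i(z))\ge f_i(z)/2$, and it raises $\ln\det Y$ by at least $z^\top Y^{-1}z/2$. So $\Phi$ falls by at least $m(z)/6\ge1$. Step 3 is treated identically.

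**$\Phi$ is bounded below.** Write $U=AG$. Let $\hat Y=Y+GY'G^\top$, with $Y$ padded by zeros. Then $\sigma_i=1+(A\hat YA^\top)_{ii}$.

Put $\omega_l=\ln(1+\hat Y_{ll})$. By Hadamard's inequality and $|N_l|\le2\bar\theta n$, the bracket in $\Phi$ is at most
$$\frac{4n}k\sum_l\omega_l+\mathrm{poly}.$$

For $x\ge0$, let $I_x=\{i:\ln\sigma_i>x\}$. If $l\notin S(I_x)$, then $e_l^\top$ lies in the span of the rows of $A$ outside $I_x$. By Cramer's rule, it is a combination of at most $k$ of those rows with coefficients bounded by $2^{\mathrm{poly}}$. The triangle inequality for the seminorm defined by $\hat Y$ then gives $\omega_l\le x+L$, where $L=\mathrm{poly}$ does not depend on $x$. Lemma A.1(a) yields
$$\sum_l\omega_l\le kL+\int_0^\infty|S(I_x)|\,dx\le kL+\frac{3k}n\sum_i\ln\sigma_i .$$
Consequently
$$\Phi\ge\tfrac12\sum_i\ln\sigma_i-\mathrm{poly}.$$

There are therefore polynomially many updates, and $\sum_i\ln\sigma_i\le\mathrm{poly}$ throughout. The entries of $Y$ and $Y'$ are multiples of $n^{-6}$ bounded by $2^{\mathrm{poly}}$, so the running time is polynomial.

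**The conclusions.** First divide row $i$ by exactly $\sqrt{\sigma_i}$. If $v$ is the rescaled vector $Uz$, Cauchy–Schwarz and the stopping rule give
$$v_i^2\le z^\top Y'^{-1}z\le(96k/n)\|v\|^2 .$$
If $v$ is the rescaled vector $A_Jz$, then $v_i^2\le f_i(z)$ by (1). Condition 4(d) and the stopping rule give
$$\|v_{N_j}\|^2\le96\,(2\kappa+k^{7/2}/n)\|v\|^2\le288\,\kappa\|v\|^2 .$$
Rounding the scales to powers of two loses at most a factor of four in each bound. ∎

### A.3 Proof of Proposition 3.3

Work in the rescaled coordinates. Let $P$ and $P_J$ project onto $V$ and $\operatorname{Col}(A_J)$. Then $Q=P-P_J$ has rank $k'=k-|J|$. Unless stated otherwise, $j$ and $l$ range over the missing columns.

Let $b_j$ be column $j$ normalized to unit length, and put $t=2\bar\theta^2n$. Then $t\tau=O(\kappa)$. Proposition 3.2 gives
$$P_{ii}\le\tau,\qquad b_{ij}^2\le\tau,\qquad \|P_J[N_j]\|=O(\kappa),\qquad\|P_Jb_j\|^2=O(\kappa).$$

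**Step 1: the missing columns nearly decompose $Q$.** Let $H=\sum_jb_jb_j^\top$ and $\rho_i=H_{ii}$. For $j\neq l$, Cauchy–Schwarz on $N_j\cap N_l$ gives $\langle|b_j|,|b_l|\rangle^2\le t\sum_ib_{ij}^2b_{il}^2$. Also $\rho_i=\langle Pe_i,He_i\rangle\le\sqrt\tau\|He_i\|$. Hence
$$\sum_i\rho_i^2\le\tau\|H\|_F^2\le\tau\Big(k'+t\sum_i\rho_i^2\Big),$$
and so $\sum_i\rho_i^2\le2\tau k'$.

Set $\rho=\tau\kappa^{-1/2}$, and note that $k\rho=o(1)$. Obtain $c_j$ from $b_j$ by zeroing the rows with $\rho_i>\rho$. Then
$$\sum_jc_{ij}^2\le\rho\ \text{ for all }i,\qquad\sum_j\|b_j-c_j\|^2\le2\sqrt\kappa\,k'. \tag{2}$$
We have $\|c_j\|^2=1-\|b_j-c_j\|^2$ and $\|(I-Q)c_j\|\le\|P_Jb_j\|+\|b_j-c_j\|$. Therefore
$$\|Qc_j\|^2\ge1-3\|b_j-c_j\|^2-O(\kappa).$$
The residual $\Xi=Q-\sum_jc_jc_j^\top$ thus satisfies
$$\|\Xi\|_F^2=k'-2\sum_j\|Qc_j\|^2+\sum_{j,l}\langle c_j,c_l\rangle^2=O(\sqrt\kappa\,k'). \tag{3}$$
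Its entries have magnitude at most $2\rho$.

**Step 2: a typical support carries only its own column.** Decompose
$$P-b_jb_j^\top=P_J+(c_jc_j^\top-b_jb_j^\top)+\sum_{l\ne j}c_lc_l^\top+\Xi ,$$
and restrict each term to $N_j$. The first has norm $O(\kappa)$. The second has norm at most $2\|b_j-c_j\|$. The third has norm at most $t\rho=O(\sqrt\kappa)$, because for $u\in\mathbb R^{N_j}$,
$$\sum_{l\ne j}\langle u,c_l\rangle^2\le t\sum_iu_i^2\sum_lc_{il}^2 .$$

For the fourth, call a pair $(r,i)$ *crowded* if $|\mathrm{PA}_r\cap\mathrm{PA}_i|>\ell$. Apply Condition 4(c) to the indicator of $\mathrm{PA}_r$. It shows that each $r$ is in at most $k$ crowded pairs $(r,i)$. So the crowded entries contribute norm at most $2k\rho=o(1)$. Every other entry appears in at most $\ell$ of the matrices $\Xi[N_j]$. The squared Frobenius norms of these parts sum to at most $\ell\|\Xi\|_F^2=o(k')$.

Together these bounds give
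$$\frac1{k'}\sum_j\big\|(P-b_jb_j^\top)[N_j]\big\|=o(1). \tag{4}$$

**Step 3: the residual correlates with few columns.** If $S$ is a set of at most $1/\bar\theta$ missing columns, then
$$\Big\|\sum_{j\in S}y_j|c_j|\Big\|^2\le2\ell\|y\|^2. \tag{5}$$
Indeed, rows with at most $\ell$ parents in $S$ contribute at most $\ell\|y\|^2$. By Condition 4(c) there are at most $k$ other rows, and each contributes at most $\rho\|y\|^2$.

Apply (5) to the missing parents of a word $r$, with $y_j=|c_{rj}|$. This gives
$$\|\Xi e_r\|\le\sqrt\tau+\sqrt{2\ell\rho},\qquad\text{so}\qquad\|\Xi e_r\|^2=O(\ell\rho).$$
Define $x_{rj}=\sum_i|\Xi_{ri}||c_{ij}|$. The dual form of (5) says that $\sum_{j\in S}x_{rj}^2\le2\ell\|\Xi e_r\|^2$ whenever $|S|\le1/\bar\theta$.

For fixed $r$, fewer than $\lfloor1/\bar\theta\rfloor$ indices $j$ have $x_{rj}\ge\delta\beta$. Otherwise we would obtain
$$\kappa^{1/4}=\delta^4=O(\ell^2\rho\,\bar\theta^2n)=O(\ell^2\sqrt\kappa),$$
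which is false for large $k$. We may thus take $S$ to be the set of all such indices. Summing over $r$ and using (3),
$$\frac1{k'}\sum_j\sum_r(x_{rj}/\delta)^2\,\mathbf 1\{x_{rj}/\delta\ge\beta\}=O(\ell\sqrt\kappa/\delta^2)=o(1). \tag{6}$$

Fix $j$ for which $\|b_j-c_j\|$ and the $j$-th terms of (4) and (6) are all $o(1)$.

**Step 4: a median approximates this column.** Draw a word $i$ with probability $c_{ij}^2/\|c_j\|^2\le2c_{ij}^2$, and let $X=Qe_i/c_{ij}$. Then
$$X_r-c_{rj}=\frac1{c_{ij}}\sum_{l\ne j}c_{rl}c_{il}+\frac{\Xi_{ri}}{c_{ij}} .$$

For $l\in[k]\setminus\{j\}$ let $p_l=\Pr(i\in N_l)$, and set $p_j=0$. We have $p_l\le2t\tau=1600\kappa$ and $\sum_lp_l\le2\bar\theta k$. Apply Condition 4(c) to $p/(1600\kappa)$. For all $r$ outside a set $R$ of at most $k$ words, the first term above is nonzero with probability at most
$$\sum_{l\in\mathrm{PA}_r}p_l\le1600\kappa\ell\le\delta .$$
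The second term has expected magnitude at most $2x_{rj}$. Markov's inequality now gives
$$\Pr\big(|X_r-c_{rj}|>x_{rj}/\delta\big)\le3\delta\qquad(r\notin R).$$

Let $\mu$ be the coordinatewise median of $2s+1$ independent copies of $X$. By the choice of $s$, with probability at least $3/4$,
$$d_r:=|\mu_r-c_{rj}|\le x_{rj}/\delta\quad\text{for all }r\notin R.$$
Each draw has $|c_{ij}|\ge1/n$ except with probability $2/n$. Fix draws with both properties.

The enumeration contains these words, with each multiplier $1/c_{ij}$ approximated to within one percent. The maps $x\mapsto x\pm|x|/100$ are increasing, so the resulting median differs from $\mu_r$ by at most $|\mu_r|/100$. Since $|c_{rj}|\le\sqrt\tau$, clipping cannot increase the error. The corresponding guess therefore satisfies, for $r\notin R$,
$$|g_r-c_{rj}|\le1.01\,d_r\mathbf 1\{d_r\ge\beta\}+|c_{rj}|/100+4\beta\,\mathbf 1\{r\in N_j\}.$$
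The first term has norm $o(1)$ by the choice of $j$. The third has norm $O(\delta)$. The words in $R$ contribute $O(\sqrt{k\tau})=o(1)$. Hence $\|g-b_j\|\le1/10$, and in particular $\langle g,b_j\rangle\ne0$.

Finally, write $u\in V\cap g^\perp$ as $\alpha b_j+u'$ with $u'\perp b_j$. Then $|\alpha|=|\langle u,b_j-g\rangle|\le\|u\|/10$. The $j$-th term of (4) gives $\|u'_{N_j}\|\le o(1)\|u\|$. So $\|u_{N_j}\|\le\|u\|/5$. ∎

### A.4 Proof of Proposition 3.4

Let $V_0=V\cap g^\perp$ and
$$\mathcal K=\Big\{\omega\in[0,1]^n:\ \sum_i\omega_iu_i^2\le\|u\|^2/25\ \text{ for all }u\in V_0\Big\}.$$
This convex set contains $\mathbf 1_T$ and the cube $[0,1/25]^n$. It has an exact polynomial-time separation oracle. The ellipsoid method [18] therefore finds a feasible point within $\xi^2$ of the optimum of a linear objective, in time polynomial in the input length and $\log(1/\xi)$. Rounding down to a fixed fine grid preserves feasibility and bounds the bit length.

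Start with the shortest $v\in V$ satisfying $\langle g,v\rangle=1$, and repeat two steps:

1. Choose $\omega\in\mathcal K$ maximizing $\sum_i\omega_iv_i^2$ to within $\xi^2$.
2. Replace $v$ by the minimizer of $\|v\|_\omega^2:=\sum_i(1-\omega_i)v_i^2$ over $v\in V$ with $\langle g,v\rangle=1$.

Write the old and new iterates as $a+u$ and $a+u'$. Comparing $\omega$ with $\mathbf 1_T$ gives
$$\sum_{i\in T}(1-\omega_i)v_i^2\le\sum_{i\notin T}\omega_iu_i^2+\xi^2\le\|u\|^2/25+\xi^2 .$$
Since $a=v_T-u_T$, it follows that $\|a\|_\omega\le2\|u\|/5+\xi$. The vector $-u'$ is the projection of $a$ onto $V_0$ in the seminorm $\|\cdot\|_\omega$. Thus
$$\sqrt{24/25}\,\|u'\|\le\|u'\|_\omega\le\|a\|_\omega ,$$
and $\|u'\|\le\|u\|/2+2\xi$.

No nonzero vector of $V_0$ is supported in $T$. Hence $a$ is the unique solution of a rational linear system, and its nonzero entries have magnitudes in $[2^{-L},2^L]$ for a computable polynomial $L$. Take $\xi=2^{-L-5}$. After $O(L+\log n)$ iterations, thresholding at $2^{-L-1}$ identifies $T$. Solving the linear system returns $a$. If the hypothesis fails, the procedure stops within the same time bound. ∎

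### A.5 Completing the proof

By Lemma A.1(b), the algorithm accepts exactly the candidates that are multiples of columns. By Propositions 3.2–3.4, each pass finds a new column. There are at most $k$ passes, each with $n^{O(s)}$ guesses. Lemma 2.1 gives the assertion about random graphs. ∎

## Appendix B. Proof of the lower bound

### B.1 Proof of Proposition 4.2

We use the following theorem [19, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_q$, and let $h,s$ be positive integers. For a polynomial $f$ of degree below $\nu$ and $y\in\mathbb F_q$, put
$$\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{0\le i<s}.$$
Then every set $X$ of at most $h^s$ such polynomials satisfies
$$\sum_y|\Gamma_y(X)|\ge\big(q-(\nu-1)(h-1)s\big)|X| .$$
When $q$ and $h$ are powers of two, each $\Gamma_y$ is linear over $\mathbb F_2$.

**An additive hash family.** Let $q$ be the least power of two with $M:=q^F\ge v$. Put
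$$s=bF,\qquad \nu=s+F+2,\qquad \eta=1/(48F^3).$$
Let $h$ be the largest power of two at most $\eta q/(2\nu s)$. Set $K=h^s=\Omega(M^b)$.

Choose an $\mathbb F_2$-subspace $\mathcal G\subseteq\mathbb F_q^\nu$ of size $q^{s+2}$ with $\Gamma_y(\mathcal G)=\Gamma_y(\mathbb F_q^\nu)$ for all $y$. A random subspace works with probability at least $1-1/q$. Indeed, there are at most $q^{s+1}$ nonzero functionals that factor through some $\Gamma_y$, and each vanishes on $\mathcal G$ with probability at most $q^{-s-2}$.

Let $\mathcal X$ be a complement of $\mathcal G$, so $|\mathcal X|=M$. For $x\in\mathcal X$, choose $\phi_y(x)\in\mathcal G$ with $\Gamma_y(\phi_y(x))=\Gamma_y(x)$. For $\sigma\in\mathcal G$, the element $\sigma+\phi_y(x)$ determines $\Gamma_y(x+\sigma)$. Thus every $X\subseteq\mathcal X\times\mathcal G$ with $|X|\le K$ satisfies
$$\mathbb E_y\big|\{\sigma+\phi_y(x):(x,\sigma)\in X\}\big|\ge(1-\eta/2)|X|. \tag{7}$$

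**The subspace.** Identify each part of the graph with a subset of $\mathcal X$. A vector consists of tables
$$T_{I,y}:\mathcal X^I\times\mathcal G\to\mathbb R,\qquad I\subseteq[F],\quad|I|\le2,\quad y\in\mathbb F_q^F .$$
The table $T_{I,y}$ is indexed only by $I$ and the coordinates of $y$ outside $I$. There are $w\le F^2M$ tables and $N\le M^{b+4}$ cells. Define $W$ by three families of linear constraints.

1. For $j\in I$, the table $T_{I\setminus\{j\},y}$ is obtained by summing $T_{I,y}$ over the fibers of
$$(x_I,\sigma)\mapsto(x_{I\setminus\{j\}},\ \sigma+\phi_{y_j}(x_j)).$$
2. If $|I|=2$, then $T_{I,y}(x_I,\sigma)=0$ unless $x_I$ is an edge.
3. $T_{\emptyset,0}(\sigma)=0$ for $\sigma\ne0$.

For a clique $x$ and $\gamma\in\mathcal G$, let $\lambda(x,\gamma)$ have a single one in each table, at the cell
$$\Big(x_I,\ \gamma+\sum_{j\notin I}\phi_{y_j}(x_j)\Big).$$
This vector satisfies constraints 1 and 2.

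**Claim B.1.** *A vector satisfying constraints 1 and 2 with at most $K/3$ nonzero entries is a linear combination of the vectors $\lambda(x,\gamma)$.*

The claim proves the proposition. If there is no clique, such a vector is zero. If the clique $x$ is unique, constraint 3 leaves exactly one value of $\gamma$, and $e=\lambda(x,\gamma)$.

*Proof of the claim.* Suppose for now only that each table has at most $K$ nonzero cells. Call these cells *atoms*. The *shadow* at $y$ of an atom $(x_I,\sigma)$ of $T_{I,y}$ is $\sigma+\sum_{j\in I}\phi_{y_j}(x_j)$. The atoms of $T_{\emptyset,y}$ are the *points* at $y$. Let $\bar s$ be the expected number of points for uniform $y$.

Apply (7) once or twice, treating each value of the other vertex separately in the first application when $|I|=2$. A table with atom set $X$ has at least $(1-\eta)|X|$ distinct shadows on average. So on average at most $2\eta|X|$ of its atoms share a shadow. An unshared shadow is a point with the same value as its atom. Consequently, for each $I$,
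$$\mathbb E\,\#\{\text{atoms}\}\le2\bar s,\qquad\mathbb E\,\#\{\text{atoms sharing a shadow}\}\le4\eta\bar s. \tag{8}$$
In particular, $\bar s=0$ forces the vector to be zero. Assume $\bar s>0$.

*Labels.* Call a point $\sigma$ at $y$ *good* if it is the shadow of exactly one atom of $T_{I,y}$ for every $I$. Every point is the shadow of at least one such atom. By (8), the expected number of bad points is at most $4F^2\eta\bar s$.

At a good point, the atom for $I=\{j\}$ specifies a vertex $x_j$. The atom for $\{j,j'\}$ maps to a cell of $T_{\{j\},y}$ that receives no other atom. That cell is therefore the atom for $\{j\}$, and likewise for $j'$. By constraint 2, $x$ is a clique. Label the point by
$$x,\qquad\gamma=\sigma-\sum_j\phi_{y_j}(x_j),\qquad c=T_{\emptyset,y}(\sigma).$$

*Changing one coordinate.* Suppose $y'$ differs from $y$ only in coordinate $j$. All tables with $j\in I$ are unchanged. Move a good point at $y$ to the shadow at $y'$ of its atom in $T_{\{j\},y}$.

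If the destination is a good point, it has the same label. To see this, note that the atom for $\{j,j'\}$ still maps to the same atom for $\{j\}$, because $y_{j'}$ has not changed. Thus $x$ is preserved, and the common atom for $\{j\}$ then determines $\gamma$ and $c$.

*Changing all coordinates.* Draw independent uniform $y,y'$. Move from $y$ to $y'$ one coordinate at a time, following every good point until its destination fails to be a good point. Surviving trajectories never merge.

A trajectory is lost only through an atom whose new shadow is shared or is a bad point. Each intermediate tuple is uniform, so a step loses at most $8F^2\eta\bar s$ trajectories in expectation. The expected number of survivors is at least
$$(1-12F^3\eta)\bar s=3\bar s/4 .$$
Hence some starting point survives for at least three quarters of all $y'$. Let $(x,\gamma,c)$ be its label.

Subtract $c\,\lambda(x,\gamma)$. This removes a point for at least three quarters of all $y'$, and adds at most one for the rest. So $\bar s$ decreases by at least $1/2$. Constraints 1 and 2 are preserved, and each table gains at most one atom.

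Initially $\bar s\le K/3$, so at most $2K/3$ subtractions can occur. No table ever exceeds $K$ atoms. The process therefore continues until the vector is zero. ∎

### B.2 Proof of Theorem 4.1

We use a learning algorithm to detect $F$-cliques in time $v^{O(1)}$, with an exponent independent of $F$.

**Isolating a clique.** For each part in turn, choose $a$ uniformly from $\{1,\dots,\lceil\log_2v\rceil+1\}$, and keep each vertex with probability $2^{-a}$. Discarded vertices lose all their edges.

Suppose $m\ge1$ vertices of that part lie in cliques. When $2m\le2^a<4m$, exactly one of them survives with probability at least $1/8$. Thus a graph with a clique is left with a unique one with probability $(\log v)^{-O(F)}$. The test below never accepts a graph without a clique, so $v^{o(1)}$ repetitions suffice. We analyze it assuming uniqueness.

Apply Proposition 4.2 with $b=\lceil6/\varepsilon\rceil$. Put
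$$k_0=M^{b+4},\qquad k=2k_0^2+1,$$
so that $\theta k_0\ge k^\varepsilon/2$.

Let the $r\le k_0$ columns of $G$ be a basis of $\{y\in W:\sum_ay_a=0\}$. Choose $u\in W$ with $\sum_au_a=w$, rejecting if none exists. The unknown sparse vector is $e=u+Gx^*$, where $x^*$ has polynomial bit length.

**The supports.** Index $k-1$ columns by pairs $(c,l)\in[2k_0]\times[k_0]$, and call $c$ the *cluster*. Let $Z$ have row
$$(-1)^l(1,c,\dots,c^{r-1})$$
at index $(c,l)$.

For each word $i$, draw a set $S_i$ of these columns, including each independently with probability $\theta$. Also draw $T_i\subseteq[N]$ with inclusion probability $p$, where $1-(1-p)^w=\theta$. Approximating $p$ introduces negligible error in total variation.

Since $p\ge\theta/w$, a fixed vector of $W\setminus\mathbb Re$ vanishes on $T_i$ with probability at most
$$\exp\big(-\Omega(\theta M^{b-1})\big)\le\exp(-k^{\varepsilon/2}).$$
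Put $R_0=\lceil6/\theta\rceil=O(k_0k^{-\varepsilon})$. With probability $1-o(1)$, the following hold.

- **(H1)** In every cluster, each $S_i$ contains at least $\theta k_0/4$ columns of each parity of $l$.
- **(H2)** Any set of at least $k_0/3$ columns in one cluster is avoided by fewer than $R_0$ of the sets $S_i$.
- **(H3)** No vector of $W\setminus\mathbb Re$ vanishes on $T_i$ for $2k_0$ different indices $i$.

Property (H1) is a Chernoff bound. Property (H2) fails with probability at most $2k_0\,2^{k_0}n^{R_0}e^{-2k_0}$.

For (H3), fix $2k_0$ indices and expose their sets in order. Consider the subspace of $W$ vanishing on the sets exposed so far. As long as it is not contained in $\mathbb Re$, the next set lowers its dimension except with probability $\exp(-k^{\varepsilon/2})$. Failure requires at least $k_0$ exceptional steps. A union bound gives $n^{2k_0}4^{k_0}\exp(-k_0k^{\varepsilon/2})=o(1)$.

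**The weights.** We choose a matrix $R$ whose row $\rho_i$ is positive on $T_i$ and zero elsewhere. We also choose a matrix $B$ whose row $b_i$ is positive on $S_i$ and zero elsewhere. They will satisfy
$$BZ=RG. \tag{9}$$

By (H1), the rows of $Z$ in $S_i$ have rank $r$. Their left kernel contains a strictly positive vector, obtained by balancing even and odd columns in each cluster.

Draw the entries of $\rho_i$ on $T_i$ uniformly from $\{1,\dots,2^{2n}\}$. Take a solution $b_i$ of (9) that is linear in $\rho_i$. Add a combination of a kernel basis, with independent coefficients from the same range. Finally, add a fixed multiple of the positive kernel vector, large enough to ensure positivity for every draw. All numbers have polynomial bit length.

Define
$$A=[\,Re\mid B\,].$$
Its support has distribution $\mathcal H(n,k,\theta)$, up to $o(1)$ in total variation. By (9), its column space is the known space $\operatorname{Col}[\,Ru\mid B\,]$.

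**Genericity.** Fix the sets $S_i$ and $T_i$. Row $i$ of $A$ is an affine function of the random parameters, with image
$$\mathcal L_i=\{(\rho^\top e,\ b):\rho\in\mathbb R^{T_i},\ b\in\mathbb R^{S_i},\ b^\top Z=\rho^\top G\}.$$
There are at most $2^{n+k}$ minors, each of degree at most $k$. By the Schwartz–Zippel lemma, with probability $1-o(1)$ every minor that is not identically zero is nonzero.

Suppose that Condition 3 nevertheless fails for a vector $(z_0,z)$ with support $S$. Then $|S|$ rows in $N(S)$ annihilate it. Their restrictions to $S$ are dependent. Choose a minimal dependent set $T$ among them.

Rado's theorem [23] says that a family of subspaces has independent representatives if and only if every $m$ of them span dimension at least $m$. By the property of the minors and the minimality of $T$,
$$\dim\sum_{i\in T}\mathcal L_i|_S\le|T|-1. \tag{10}$$
The restricted rows in $T$ already have rank $|T|-1$, so they span this sum. Hence $(z_0,z)$ annihilates all of $\mathcal L_i$, for each $i\in T$.

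Taking $\rho=0$ shows that $z$ agrees on $S_i$ with $Zx_i$ for some $x_i\in\mathbb R^r$. Letting $\rho$ vary then shows that
$$z_0e+Gx_i\quad\text{vanishes on }T_i. \tag{11}$$
If $x_i=0$, then $z$ vanishes on $S_i$ and $z_0e$ vanishes on $T_i$. This contradicts $i\in N(S)$. So $x_i\ne0$.

Regard $x_i$ as the coefficient vector of a nonzero polynomial $P_i$ of degree below $k_0$. It is nonzero at more than $k_0$ clusters, and within those clusters $S_i$ is contained in $S$. Every vector $(0,b)$ with $b$ supported on $S_i$ within one cluster and $\sum_l(-1)^lb_l=0$ belongs to $\mathcal L_i$. By (10) and (H1),
$$|T|>k_0(\theta k_0/2-1)>2k_0+4R_0 .$$

Color column $(c,l)$ by the number $(-1)^lz_{c,l}$. For $i\in T$, the part of $S_i$ in cluster $c$ has the single color $P_i(c)$.

Some color occupies at least a third of that cluster. Otherwise the color classes could be grouped into two parts, each of size at least $k_0/3$. Every $S_i$ with $i\in T$ would avoid one part, contradicting (H2).

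Choose such a color in each cluster. By (H2), it equals $P_i(c)$ for all but $R_0$ indices $i\in T$. Hence all but $4R_0$ of the polynomials $P_i$ disagree with the chosen colors on at most $k_0/2$ clusters. Any two of these polynomials agree on at least $k_0$ clusters, so they coincide.

Thus more than $2k_0$ indices have the same $x_i=x\ne0$. The vector $z_0e+Gx$ lies in $W\setminus\mathbb Re$, and (11) contradicts (H3).

This proves Condition 3. Condition 2 holds by Lemma 2.1, and together they imply full column rank.

**A valid input.** Compute a number $\Lambda>\|Zx^*\|_\infty$ from the bound on the bit length of $x^*$. The known vector
$$Ru+\Lambda B\mathbf 1=Re+B(\Lambda\mathbf 1-Zx^*)$$
is a nonnegative combination of the columns of $A$. Normalize it and the columns of $B$ to probability vectors $p_1,\dots,p_k$.

Normalize the columns of $A$ to sum to one. Then $p_a=Ah_a$ for linearly independent points $h_a$ of the simplex. The computable matrix
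$$\mathrm{Pairs}=\frac1k\sum_ap_ap_a^\top$$
is therefore the moment of a topic model satisfying Conditions 1–3, with $h$ uniform on these points.

**The test.** The map $R$ is injective on $W$, since before normalization $R(z_0e+Gx)=A(z_0,Zx)$. Reject if injectivity or any construction step fails.

Run the learner within its time bound. Accept if an output column equals $Ry$ for some nonzero $y\in W$ with at most $w$ nonzero entries. With a unique clique, this happens with probability at least $1/3-o(1)$. With no clique it never happens, by Proposition 4.2(i).

The constructed input has size $M^{O(C/\varepsilon)}$. For every fixed $F$, the whole procedure therefore runs in time $O(v^{c'})$, where $c'$ does not depend on $F$. This contradicts rETH. ∎

## Appendix C. Proof of Lemma 2.1

Since $\theta n\ge k^3$, Chernoff bounds give $|N_j|\le1.1\,\theta n$ and $|N(\{j,l\})|\ge1.4\,\theta n$ for all distinct $j,l$. These imply Condition 2. Now assume $\theta\le\bar\theta$.

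(a) Both quantities are binomial, with mean at least
$$n(1-\theta)(1-e^{-|S|/k})\ge0.6\,n|S|/k .$$
Each bound fails with probability $e^{-\Omega(n/k)}$, and there are at most $(k+1)2^k$ bounds.

(b) These are Chernoff bounds. The smallest relevant scale is $\bar\theta k\ge k^{1/4}$.

(c) Round $p$ up to multiples of $1/k$. This leaves at most $(k+1)^k$ vectors, each with sum at most $1/\bar\theta+1$. For each of them,
$$\mathbb E\exp\Big(\sum_{l\in\mathrm{PA}_i}p_l\Big)\le e^4 .$$
So a word exceeds $\ell$ with probability at most $e^4n^{-10}$. The total failure probability is at most $(k+1)^kn^k(e^4n^{-10})^k$.

(d) Fix $J$ and $j\notin J$, and condition on the supports of the columns in $J$. The level set $\{i:f_i(z)>x\}$ is determined by the signs of the $n$ polynomials
$$z_S^\top\operatorname{adj}(Y[S])\,z_S-x\det Y[S],\qquad S=\mathrm{PA}_i\cap J .$$
They have degree at most $k+1$ in at most $k^2$ variables $(Y,z,x)$. A family of $n$ real polynomials of degree at most $D$ in $d\le n$ variables has at most $(O(Dn/d))^d$ sign patterns [22]. There are therefore $\exp(O(k^2\log n))$ level sets.

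This family of level sets is independent of $N_j$. For each member $T$, an exponential moment bound gives
$$\Pr\big(|T\cap N_j|>2\bar\theta|T|+k^{5/2}\big)\le e^{-k^{5/2}} .$$
Take a union bound over $j$, $J$ and $T$. Integrating the resulting inequality over $0\le x\le z^\top Y^{-1}z$ proves (d).

The failure probabilities sum to at most $e^{-k^{1/5}}$. ∎
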